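# Characterizing LRU Cache Misses of Local Operators on Grids Using an Area Law

Claude

*Autonomous unpublished manuscript*

The replacement misses of a local operator on a grid are usually minimized for one cache size at a time. We ask what a single computation can achieve for all sizes together. We consider first-order operators and LRU caches with one-word lines. Let $m(s)$ be the number of replacement misses per grid point, capped at 1, in a fully associative cache of $s$ words. First, we show that on a sufficiently large $d$-dimensional structured grid, $d\ge2$, every computation obeys the area law $m(S)^{d-1}\int_0^S m(s)\,ds\ge\gamma$, where $\gamma>0$ depends on $d$ only. Then, we show that up to constant factors this is the only restriction: every nonincreasing bound that obeys the law is met by some ordering of the grid points. Next, we meet the same bounds on bounded-degree planar grids and on starry grids, using at most one additional load per point. Finally, we derive three consequences for large structured grids. We find the trade-off among any number of cache levels. We show that $S^{-1/d}$ is the best power law that can hold for all sizes at once. For an $a$-way cache whose sets are assigned at random, independently of the computation, we show that the optimal rate is $\Theta(S^{-1/(d-1+1/a)})$.

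## 1 Introduction

Frumkin and Van der Wijngaart [1] give two estimates of the replacement misses of a local operator on a $d$-dimensional grid with $N$ points, for a cache of $S$ words. Their lower bound uses isoperimetric sets whose *boundary* has size of order $S$. On a structured grid it has order $NS^{-1/(d-1)}$. Their coverings use sets whose *volume* has order $S$. These give $O(NS^{-1/d})$ misses on planar grids, on starry grids, and on structured grids whose interference lattice has bounded eccentricity.

The two estimates differ by a power of $S$. For a structured grid and one fully associative cache of known size, the lower bound is the correct one. It is attained by sweeping pencils whose cross-section fills the cache [2, 3]. However, a pencil is fitted to one cache, while the recursive coverings of [1] are nested and serve many caches. This raises the question of what lies between the two estimates. Which numbers of replacement misses can one computation have at different cache sizes?

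We answer this question, up to constant factors, for the least recently used (LRU) policy. The answer has a simple informal explanation. To reload only a fraction $1/r$ of the values, a computation must keep a front of about $r^{d-1}$ values in the cache. If it advances this front $b$ layers at a time, then a fraction $1/b$ of the values must wait about $br^{d-1}$ accesses to be used again. This puts a rectangle of area $r^{d-1}$ under the curve of misses against cache size, whatever $b$ is.

In Section 3 we prove that no computation avoids this area, even if it repeats work or makes extra loads. In Section 4 we prove that the area can be distributed over the cache sizes in any prescribed way. The orderings that do so are recursive sweeps by slabs of varying thickness. Both results hold for structured grids with arbitrary side lengths. In Section 5 we obtain the same upper bounds on planar and starry grids, by reloading waiting values on a fixed timetable.

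Section 6 shows that both exponents of [1] are sharp, for different problems. It also shows that hashed caches of increasing associativity pass from one exponent to the other.

## 2 Caches and Miss Curves

*Grids.* A grid is a graph $G=(V,E)$ with $N\ge2$ vertices and degrees bounded by a constant $\Delta$. We put $\kappa=\Delta+1$, and write $\Gamma(x)$ for the set consisting of $x$ and its neighbors. A structured grid has vertex set $\prod_{i=1}^d\{0,\dots,n_i-1\}$, nearest-neighbor edges, and $\Delta=2d$. We assume that $d\ge2$ is fixed and $2\le n_1\le\dots\le n_d$.

*Computations.* We regard the data of one vertex as one word. A *trace* is a finite sequence of accesses to vertices in which every vertex occurs. It is a *computation* if the two ends of every edge occur together among some $\kappa$ consecutive accesses.

The *pointwise computation* in a given order of the vertices has $N$ steps. The step at $x$ accesses each vertex of $\Gamma(x)$ once and evaluates the operator at $x$. Our lower bound applies to all computations. These include edgewise computations [1], and computations with any number of extra accesses between steps.

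*Cache model.* Lines hold one word. Except in Section 6.3 the cache is fully associative, with LRU replacement. The first access to a vertex is a *cold* miss, and all other misses are *replacement* misses.

Two consecutive accesses to the same vertex form a *gap*. The gap *contains* the positions strictly between them. Its *depth* is the number of distinct vertices accessed at those positions. In a cache of $s$ words, a gap ends in a miss exactly when its depth is at least $s$ [4]. So the number $M(s)$ of replacement misses is the number of gaps of depth at least $s$. In a hierarchy where each level passes its evicted words to the next, $s$ is the combined size of the levels down to a given one.

*Miss curves.* A *profile* is a nonincreasing, right-continuous function $f:[0,\infty)\to[0,1]$ equal to 1 on $[0,1)$. The *miss curve* of a trace is the profile given for $s\ge1$ by
$$m(s)=\min\{1,\;M(\lfloor s\rfloor)/N\}.$$
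A trace *meets* $f$ with constant $C$, a positive integer, if
$$M(s)\le CN f(s/C)\qquad\text{for all integers } s\ge1 .$$

*Admissible profiles.* The cross-section of a cube of side $r$, clipped to a structured grid, has size
$$\Phi(r)=\prod_{i=1}^{d-1}\min\{n_i,r\},\qquad 0<r\le\infty .$$
This function is nondecreasing, $\Phi(1)=1$, and $\Phi(cr)\ge c^{d-1}\Phi(r)$ for $c\le1$. For $0<\gamma\le1$ we call a profile *$\gamma$-admissible* if
$$\int_0^S f(s)\,ds\;\ge\;\gamma\,\Phi\big(1/f(S)\big)\qquad\text{for all } S\ge1, \tag{1}$$
where $1/0=\infty$. We refer to (1) as the *area law*.

## 3 A Lower Bound on the Area Under the Miss Curve

Fix a computation on a structured grid and an integer $S\ge1$. Put
$$A=\int_0^S m(s)\,ds=\sum_{s=0}^{S-1}m(s)\ge1 .$$
Let $P$ be the number of pairs consisting of a cold miss and a gap of depth less than $S$ that contains it. We estimate $P$ from both sides.

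**Lemma 1.** $P\le 2NA$.

*Proof.* Let $s_0$ be the least integer $s\ge1$ such that $M(s)\le N$ or $s=S$. Then $m(s)=1$ for $s<s_0$, so $s_0\le A$.

Consider the gaps of depth less than $s_0$ that contain a given position. They belong to distinct vertices, and the one that begins first contains the beginnings of all the others. Hence there are at most $s_0$ of them. Such gaps contribute at most $Ns_0\le NA$ pairs.

If $s_0=S$, no other gaps contribute. Otherwise we use the fact that a gap of depth $D$ contains at most $D$ cold misses. The sum of the depths that lie in $[s_0,S)$ is at most
$$s_0M(s_0)+\sum_{s_0<s<S}M(s)\le NA. \qquad\square$$

For the opposite estimate we use the isoperimetric inequality of the Appendix, whose constant is $c_1=3/(8d)$.

**Theorem 1.** *The miss curve of every computation on a $d$-dimensional structured grid is $\gamma$-admissible, where $\gamma>0$ depends on $d$ only.*

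*Proof.* It suffices to prove (1) for integer $S$. Put $\varepsilon=m(S)$ and $\eta=2^{-d-4}c_1$. If $\varepsilon>\eta$, then $\Phi(1/\varepsilon)\le\eta^{1-d}$, and the claim follows from $A\ge1$. So assume $\varepsilon\le\eta$, in which case $M(S)=\varepsilon N$.

Let $r=\lfloor\eta/\varepsilon\rfloor$, with $r=\infty$ if $\varepsilon=0$. Put
$$r_i=\min\{n_i,r\},\qquad v=r_1\cdots r_d,\qquad F=v/r_d=\Phi(r).$$
Then $F\ge(\eta/2)^{d-1}\Phi(1/\varepsilon)$, so it is enough to bound $A/F$ from below. Since $A\ge1$, we may assume $F\ge2\kappa/c_1$. In particular $v\ge4$.

The grid contains at least $2^{-d}N/v$ disjoint boxes with sides $r_1,\dots,r_d$. Let $Q$ be one of them. Let $t$ be the position of a cold miss in $Q$, and let $X$ be the set of vertices of $Q$ accessed at or before $t$. For at least $v/4$ choices of $t$ we have $v/4\le|X|\le3v/4$. For such $t$, Proposition A gives at least $c_1F$ vertices $x\in X$ with a neighbor $y\in Q\setminus X$.

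All accesses to $y$ come after $t$, and one of them lies in a window of $\kappa$ accesses that includes $x$. So either $x$ occurs among the last $\kappa$ accesses up to $t$, or $t$ is contained in a gap of $x$. Thus $t$ is contained in at least $c_1F-\kappa\ge c_1F/2$ gaps of vertices of $Q$. Summing over $t$ and $Q$, we find at least
$$\frac{2^{-d}N}{v}\cdot\frac v4\cdot\frac{c_1F}{2}=2\eta NF$$
pairs of a cold miss and a gap containing it.

Each gap occurs in at most $v$ of these pairs. Since $\varepsilon r_d\le\eta$, the gaps of depth at least $S$ account for at most $\varepsilon Nv\le\eta NF$ of them. Hence $P\ge\eta NF$, and Lemma 1 gives $A\ge\eta F/2$. $\square$

Suppose that a computation meets a profile $f$ with constant $C$. Then $m(s)\le Cf(s/(2C))$ for all $s$. Theorem 1, applied at size $2CS$, shows that $f$ is admissible with constant $\gamma/(2C^{d+1})$. So only admissible profiles can be met.

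## 4 Structured Grids

### 4.1 Dyadic Form of the Area Law

We first replace a profile by a sequence of thresholds. The threshold $\sigma_j$ is a depth that about $2^{-j}N$ gaps are allowed to exceed.

**Lemma 2.** *Let $\Phi$ be any nondecreasing function with $\Phi(1)=1$, and let the profile $f$ satisfy (1). Let $L\ge1$ be an integer and $\lambda\ge1$. There are reals $1\le\sigma_1\le\dots\le\sigma_L$ with the following properties.*

*(a) The sums $W_k=\sum_{j=1}^k2^{1-j}\sigma_j$ satisfy $\lambda\Phi(2^k)\le W_k\le2\sigma_k$ for $1\le k\le L$.*

*(b) Suppose that a trace has at most $BN$ gaps, that at most $B2^{-i}N$ of them are deeper than $B\sigma_i$ for each $i<L$, and that none is deeper than $B\sigma_L$. Then it meets $f$ with a constant depending only on $B$, $\lambda$ and $\gamma$.*

*Proof.* Let $\tau_j$ be the least $s$ such that $f(s)\le2^{-j}$ or $s\ge2^L\Phi(2^L)$. Thus $\tau_0=0$ and $\tau_1\ge1$. Put $\sigma_j=\lambda\tau_j/\gamma$.

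The upper bound in (a) holds because the $\sigma_j$ are nondecreasing. If $\tau_k=2^L\Phi(2^L)$, the last term of $W_k$ gives the lower bound. Otherwise $f(\tau_k)\le2^{-k}$, and $f\le2^{1-j}$ on $[\tau_{j-1},\tau_j)$ for $j\le k$. Then (1) gives
$$\gamma\Phi(2^k)\le\int_0^{\tau_k}f\le\sum_{j=1}^k2^{1-j}\tau_j=\gamma W_k/\lambda .$$

For (b), take an integer $C>\max\{2B,B\lambda/\gamma\}$ and put $S=s/C$. If $f(S)>1/2$, then $M(s)\le BN\le CNf(S)$. Otherwise let $i\le L$ be the largest index with $f(S)\le2^{-i}$. Then $\tau_i\le S$, so $B\sigma_i<s$. If $i=L$, we get $M(s)=0$. If $i<L$, we get $M(s)\le B2^{-i}N\le2BNf(S)$. $\square$

### 4.2 Sweeps by Slabs of Varying Thickness

Let $f$ be $\gamma$-admissible, and assume for now that all $n_i$ are powers of two. Define $L$ by $2^L=n_{d-1}$, put $F_k=\Phi(2^k)$, and apply Lemma 2 with $\lambda=1$.

For $0\le k\le L$, a *$k$-block* is the set of vertices with given values of $\lfloor x_1/2^k\rfloor,\dots,\lfloor x_d/2^k\rfloor$. It consists of $2^k$ layers orthogonal to the last axis, each with $F_k$ vertices. A 0-block is a single vertex, and the grid is a stack of $L$-blocks.

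Sweeping the $k$-blocks costs an area of order $F_k$, and the threshold $\sigma_j$ supplies an area $2^{1-j}\sigma_j$. We match demand with supply by means of the intervals
$$I_k=(F_k/2,\,F_k],\qquad J_j=(W_{j-1},\,W_j],\qquad 1\le j,k\le L,$$
where $W_0=0$. Put $\theta_{kj}=|I_k\cap J_j|/|I_k|$. These numbers have two properties.

1. We have $\sum_{j\le k}\theta_{kj}=1$ and $\theta_{kj}=0$ for $j>k$. This holds because $W_k\ge F_k$.
2. For each $j$ there are at most two values of $k$ with $0<\theta_{kj}<1$. Indeed, the $I_k$ are disjoint because $F_k\ge2F_{k-1}$, and each such $I_k$ has an endpoint of $J_j$ in its interior.

When $\theta_{kj}>0$, let $b_{kj}$ be the least of the numbers $1,2,4,\dots$ that is at least $2^{j-1}\theta_{kj}$. Then $b_{kj}\le2^{j-1}\le2^{k-1}$. Moreover,
$$F_k\,b_{kj}\le4\sigma_j. \tag{2}$$
If $b_{kj}=1$, this follows from $F_k/2<W_j\le2\sigma_j$. Otherwise it follows from $b_{kj}<2^j\theta_{kj}$ and $\theta_{kj}F_k/2\le|J_j|=2^{1-j}\sigma_j$.

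Fix $k\ge1$. Form a list with $2^{k-j+1}$ copies of $b_{kj}$, labelled with *type* $j$, for each $j$ with $\theta_{kj}>0$. By property 1 the sum of the list is at least $2^k$. Sort the list in nonincreasing order. Each entry divides $2^k$ and also divides the sum of the preceding entries. Hence some initial segment has sum exactly $2^k$.

Cut a $k$-block into consecutive *slabs* of layers, with the thicknesses and types of this segment. Each slab begins at a multiple of its thickness. A slab of thickness $2^l$ is therefore a union of $l$-blocks, where $l<k$.

We order a $k$-block recursively. Its slabs are taken in the order of increasing $x_d$. The blocks forming one slab are taken one after another in any order, and each is ordered by the same rule. The $L$-blocks of the grid are taken in the order of increasing $x_d$. The *length* of an edge is the difference between the ranks of its ends in the resulting order.

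**Lemma 3.** *No edge is longer than $8\sigma_L$. For $1\le i<L$, at most $5d\,2^{-i}N$ edges are longer than $8\sigma_i$.*

*Proof.* By (2), a slab of type $j$ has at most $4\sigma_j$ vertices. An edge between two $L$-blocks joins two consecutive slabs, so its length is at most $8\sigma_L$.

For any other edge, consider the smallest block of the recursion that contains both ends, say a $k$-block. The ends lie in one slab of this block or in two consecutive slabs. Assign the edge to that slab, or to the first of the two, which is at least as thick as the second. An edge assigned to a slab of type $j$ then has length at most $8\sigma_j$. This proves the first claim.

An edge assigned to a slab of thickness $b$ has the form $\{x,x+e_\nu\}$, where $x$ lies in the slab and $b$ divides $x_\nu+1$. The slab has $bF_k$ vertices, so at most $dF_k$ edges are assigned to it.

An edge longer than $8\sigma_i$ either joins two $L$-blocks or is assigned to a slab of type $j>i$. If it joins two $L$-blocks, or if its slab has thickness at least $2^i$, then $2^i$ divides $x_\nu+1$. The grid has at most $d\,2^{-i}N$ such edges.

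In the remaining case $b_{kj}<2^i\le2^{j-1}$, and hence $0<\theta_{kj}<1$. Fix such a pair $(k,j)$. The grid has $N/(2^kF_k)$ $k$-blocks, each with at most $2^{k-j+1}$ slabs of type $j$. These slabs receive at most $d\,2^{1-j}N$ edges in total. By property 2, the sum over all pairs with $j>i$ is at most
$$\sum_{j>i}2d\,2^{1-j}N\le4d\,2^{-i}N. \qquad\square$$

This yields the converse of Theorem 1.

**Theorem 2.** *On a $d$-dimensional structured grid, every $\gamma$-admissible profile is met by a pointwise computation, with a constant depending only on $d$ and $\gamma$.*

*Proof.* First let the $n_i$ be powers of two, and use the order just constructed. A vertex $y$ is accessed only in the steps at $\Gamma(y)$, so it has at most $2d$ gaps. If no edge at $y$ is longer than $8\sigma_i$, then all accesses to $y$ lie within $\kappa(16\sigma_i+1)\le17\kappa\sigma_i$ consecutive positions. By Lemma 3, at most $20d^2\,2^{-i}N$ gaps are deeper than $17\kappa\sigma_i$, and there are none when $i=L$. Now apply Lemma 2(b).

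In general, round each $n_i$ up to a power of two. This multiplies $N$ by at most $2^d$ and $\Phi$ by at most $2^{d-1}$, so the profile is $2^{1-d}\gamma$-admissible for the larger grid. Order the larger grid and delete the added vertices. No edge becomes longer, and the same argument applies. $\square$

## 5 Unstructured Grids

### 5.1 Recursive Bisection

**Definition.** A grid has *$d$-dimensional cuts*, with constants $c_0$ and $\alpha<1$, if every set of $n\ge2$ vertices can be split into two parts of at most $\alpha n$ vertices each, joined by at most $c_0n^{1-1/d}$ edges.

Bounded-degree planar grids have 2-dimensional cuts. Indeed, by the theorem of Lipton and Tarjan [5], removing $O(\sqrt n)$ vertices from a planar graph on $n$ vertices leaves two sets of at most $2n/3$ vertices with no edge between them. We return the removed vertices one at a time to the smaller set.

A grid is *starry* [1] if it can be placed in $\mathbb R^d$ with all distances between vertices at least 1 and all edge lengths bounded by a constant. Subgrids inherit this property. By the Hyperplane Cut Theorem of [1], a starry grid on $n$ vertices can be split into two parts of at least $n/3$ vertices by cutting $O(n^{1-1/d})$ edges; see also [6]. So starry grids have $d$-dimensional cuts.

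Split a grid with $d$-dimensional cuts recursively, down to single vertices. Order the vertices so that every set of the recursion is contiguous, and take the pointwise computation in this order. We call the moment between steps $t$ and $t+1$ *break* $t$. A gap *spans* the breaks between its two accesses, and every gap spans at least one. Let $L$ be the least integer with $2^{Ld}\ge N$.

**Lemma 4.** *There is an integer $C_1=C_1(d,\Delta,c_0,\alpha)$ with the following property. For each $1\le k\le L$ one can discard at most $C_12^{-k}N$ gaps, and none if $k=L$, so that each break is spanned by at most $C_12^{k(d-1)}$ of the remaining gaps.*

*Proof.* Call the maximal sets of the recursion with at most $2^{kd}$ vertices *pieces*. When a set of $n>2^{kd}$ vertices is split, charge $c_0n^{-1/d}$ to each of its vertices. The sizes of the sets containing a given vertex decrease by a factor $\alpha$ or less at each split. So at most $c_02^{-k}N/(1-\alpha^{1/d})$ edges join different pieces. Discard all gaps of their ends, at most $\Delta$ per vertex. For $k=L$ there is only one piece, and nothing is discarded.

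Suppose that a remaining gap of $y$ spans break $t$. Then some edge at $y$ joins one of the first $t$ vertices of the order to a later one, and this edge lies within a piece. It was cut in the splitting of a set of at most $2^{kd}$ vertices. That set is contiguous, so it contains the $t$-th vertex. The sets with these properties form a chain, and their cuts have at most $c_02^{k(d-1)}/(1-\alpha^{1-1/d})$ edges in total. Each edge accounts for at most two vertices $y$. $\square$

A cache that can choose what to keep may hold the remaining gaps of Lemma 4, together with the $\kappa$ words of the current step. It then incurs $O(NS^{-1/(d-1)})$ replacement misses at every size $S$, with one fixed order. So the restriction in Theorem 1 comes from the replacement policy.

### 5.2 Refreshing the Waiting Values

A *refresh* is an extra access made at a break. It keeps a waiting value in the large caches, at the price of a miss in the small ones. We spend the available area on refreshes, and compare the result with a cubic grid of $N$ points.

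**Theorem 3.** *Let $G$ have $d$-dimensional cuts, and let $f$ be a profile satisfying (1) with $\Phi(r)=\min\{r,N^{1/d}\}^{d-1}$. Then $f$ is met by the recursive bisection computation with at most one refresh at each break. The constant depends only on $d,\Delta,c_0,\alpha$ and $\gamma$.*

*Proof.* For $1\le k\le L$ we have $\Phi(2^k)\ge2^{(k-1)(d-1)}$. Lemma 2 with $\lambda=2^dC_1$ therefore gives
$$W_k\ge2C_12^{k(d-1)},\qquad \sigma_k\ge W_k/2\ge2^k. \tag{3}$$

Let the *class* of a gap be the least $k$ for which Lemma 4 does not discard it. The gaps of class $k$ are intervals of breaks, and at most $C_12^{k(d-1)}$ of them overlap at any break. We can thus distribute them among $C_12^{k(d-1)}$ *slots* so that gaps in the same slot span no common break. Number the slots consecutively, class by class. By (3), the slots of classes $1,\dots,k$ have numbers at most $W_k$.

Put $g_j=\lceil2^{1-j}\sigma_j\rceil$. Give type 1 to the first $g_1$ slots, type 2 to the next $g_2$, and so on up to type $L$, adding empty slots if necessary. A gap has the type of its slot. Since $g_1+\dots+g_i\ge W_i$, a gap of class at most $i$ has type at most $i$. Hence at most $C_12^{-i}N$ gaps have type greater than $i$.

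At the breaks $t\equiv2^{j-1}\pmod{2^j}$, visit the slots of type $j$ in cyclic order, one slot per break. If the visited slot has a gap spanning $t$, refresh its vertex. Different types use different breaks. By (3), each slot of type $j$ is visited with period
$$2^jg_j\le2\sigma_j+2^j\le3\sigma_j .$$
So the refreshes divide each gap of type $j$ into new gaps of depth at most $3(\kappa+1)\sigma_j$.

A new gap deeper than $3(\kappa+1)\sigma_i$ must lie in an old gap of type greater than $i$. The number of such new gaps is at most the number of those old gaps plus the number of their refreshes. These refreshes occur only at breaks divisible by $2^i$. The total is thus at most $(C_1+1)2^{-i}N$, and it is zero for $i=L$. The trace has at most $(\kappa+1)N$ accesses, so Lemma 2(b) applies. $\square$

## 6 Hierarchies and Hashed Caches

In this section $\gamma$ is the constant of Theorem 1. We call a structured grid *large for $S$* if $\gamma n_1^{d-1}>S$. Since $\int_0^Sm\le S$, Theorem 1 then forces $1/m(S)<n_1$, and takes the form
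$$m(S)^{d-1}\int_0^Sm(s)\,ds\ge\gamma. \tag{4}$$
The upper bounds below hold on all structured grids by Theorem 2. They also hold, with refreshes, on all grids with $d$-dimensional cuts by Theorem 3. In that case the constants depend also on $\Delta$, $c_0$ and $\alpha$.

### 6.1 Several Cache Levels

Let $0=S_0<S_1<\dots<S_h$ be integers, and let $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_h>0$ be target miss rates. Put
$$\Lambda=\min_{1\le k\le h}\ \varepsilon_k^{d-1}\sum_{j=1}^k\varepsilon_{j-1}(S_j-S_{j-1}).$$

**Theorem 4.** *Suppose that a computation on a structured grid that is large for $S_h$ has $M(S_k)\le\varepsilon_kN$ for $1\le k\le h$. Then $\Lambda\ge\gamma$. Conversely, if $\Lambda\ge\gamma'>0$, then some computation has $M(CS_k)\le C\varepsilon_kN$ for $1\le k\le h$. Here $C$ depends on $d$ and $\gamma'$, but not on $h$.*

*Proof.* Let $f=\varepsilon_k$ on $[S_k,S_{k+1})$, where $S_{h+1}=\infty$. Under the first hypothesis $m\le f$, and we apply (4) at each $S_k$. Under the second, $f$ is $\min\{1,\gamma'\}$-admissible because $\Phi(r)\le r^{d-1}$. $\square$

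For two levels, the necessary conditions give
$$\varepsilon_1^{d-1}S_1\ge\gamma,\qquad \varepsilon_2^{d-1}(S_1+\varepsilon_1S_2)\ge\gamma .$$
In particular, $\varepsilon_2\le BS_2^{-1/(d-1)}$ implies $\varepsilon_1\ge\gamma B^{1-d}-S_1/S_2$. Thus a computation that is within a constant factor of the optimum for one cache incurs $\Omega(N)$ replacement misses in every sufficiently smaller cache.

### 6.2 Unknown Cache Size

**Theorem 5.** *There is $c=c(d)>0$ with the following property. Let $S\ge1$, and let a structured grid be large for $S'=S^{d/(d-1)}$. Then every computation has $m(s)\ge cs^{-1/d}$ for some $s\in[S,S']$. On the other hand, one computation has $M(s)=O(Ns^{-1/d})$ for all $s$.*

*Proof.* Suppose that $m(s)<cs^{-1/d}$ throughout $[S,S']$, where $c\le1$. Then
$$\int_0^{S'}m\le S+2c\,(S')^{1-1/d}\le3S,\qquad m(S')^{d-1}\le c^{d-1}/S .$$
This contradicts (4) if $3c^{d-1}<\gamma$. For the last claim, the profile $f(s)=\min\{1,s^{-1/d}\}$ is 1-admissible, because $\int_0^Sf\ge Sf(S)=f(S)^{1-d}$. $\square$

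The upper bound here is that of the recursive coverings of [1]. The theorem shows that their exponent cannot be improved by any computation that is independent of the size of the LRU cache.

### 6.3 Randomly Assigned Sets

Now let the cache have $z$ sets of $a$ words each, so that $S=az$, with LRU replacement in each set. After the computation is fixed, every vertex is assigned to a set uniformly and independently. This models a hashed address mapping unknown to the program. The functions $M$ and $m$ keep their meaning in terms of depths.

A gap of depth $D$ ends in a miss with probability
$$\psi(D)=\Pr[\mathrm{Bin}(D,1/z)\ge a],$$
as in Smith's model [7].

**Theorem 6.** *On a structured grid that is large for $4S$, the least expected number of replacement misses over all computations is*
$$\Theta\big(N\,S^{-1/(d-1+1/a)}\big),$$
*with constants depending on $d$ only.*

*Proof.* Put $\beta=1/(d-1+1/a)$ and $R=S^{(d-1)\beta}$. Then $R\ge\sqrt S$ and
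$$R^{-1/(d-1)}=(R/S)^a=S^{-\beta}.$$

*Upper bound.* For $p\ge1$, the profile equal to 1 on $[0,p)$ and to $p^{-1/(d-1)}$ afterwards is 1-admissible. So there is a computation with $O(N)$ gaps, of which at most $CNp^{-1/(d-1)}$ are deeper than $Cp$. We also have
$$\psi(D)\le\binom Da z^{-a}\le(eD/S)^a .$$
With $p=R/(eC)$, each of the two kinds of gaps contributes $O(NS^{-\beta})$ expected misses. If this $p$ is less than 1, then $S$ is bounded and any pointwise computation will do.

*Lower bound.* Let the expected number of replacement misses be $\mu N$. We may assume $\mu\le S^{-\beta}$. Since $\psi$ is nondecreasing, $m(s)\psi(s)\le\mu$ for integers $s\ge1$. Chebyshev's inequality gives $\psi(4S)\ge1-4/(9a)\ge1/2$, so $m(4S)\le2\mu$. By (4), it remains to show that $A=\int_0^{4S}m$ is $O(R)$.

If $a\ge\log_2S$, then $S/R=S^{\beta/a}\le2$, and $A\le8R$. So assume $a<\log_2S$, which implies $a\le2R$.

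For $a\le D\le4S$, form $a$ disjoint groups of $g=\lfloor D/a\rfloor$ vertices among those accessed in a gap of depth $D$. Since $g/z\le4$, each group meets a given cache set with probability at least $1-e^{-g/z}\ge g/(5z)\ge D/(10S)$. Hence
$$\psi(D)\ge\big(D/(10S)\big)^a .$$

For $a=1$ this gives
$$\sum_{s=1}^{4S}M(s)=\sum_{\text{gaps}}\min\{D,4S\}\le10S\mu N\le10RN,$$
so $A\le1+10R$. For $a\ge2$ it gives $m(s)\le(10R/s)^a\le(10R/s)^2$ for integers $10R\le s\le4S$. Together with $m\le1$, this again yields $A=O(R)$. $\square$

For a direct-mapped cache the exponent is $1/d$, that of the coverings of [1]. As $a$ grows it tends to $1/(d-1)$, that of their lower bound. The fully associative rate is reached within a constant factor exactly when $a=\Omega(\log S)$.

## 7 Related Work and Conclusions

Isoperimetric lower bounds on data movement go back to Hong and Kung [8]. For stencils and one cache of known size, the order $NS^{-1/(d-1)}$ appears in [2], and Hupp and Jacob [3] bound its leading constant. Layer conditions [9] predict the traffic at each cache level for given blocked loops. Our results concern the best possible traffic at all levels together, over all computations.

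Bender, Kuszmaul, Teng and Wang [10] give cache-oblivious layouts of well-shaped meshes whose total number of misses is optimal within a constant factor. The usual comparison of LRU with an ideal cache [11, 12] also concerns the total. On grids the cold misses dominate that total, so these results do not detect the trade-off found here. Bilardi and Peserico [13] constructed computation graphs for which no schedule is optimal on all memory hierarchies. Theorem 4 shows that, for replacement misses under LRU, this already happens for the nearest-neighbor stencil. A logarithmic associativity threshold for hashed caches is known in competitive paging [14]. Theorem 6 gives, for grids, the exponent at every associativity.

Lemma 3 is a statement about numberings of a grid. Mitchison and Durbin [15] studied numberings of a square that minimize sums of powers of the edge lengths. Related integrability questions arise for orbit equivalences from $\mathbb Z^d$ to $\mathbb Z$, where $1/d$ is known to be the critical exponent [16, 17]; see [18, 19] for recent refinements. These works are the closest precedent for Theorem 5. To our knowledge, the criterion (1) for arbitrary profiles and its converse are new.

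Several of our tools are standard. Lemma 1 is a variant, for LRU depths, of the relation of Denning and Schwartz [20] between the mean working-set size and the miss rate. The count of cut edges in Lemma 4 is the covering estimate of [1]. Touching a value to keep it in an LRU cache is folklore, and the Appendix uses the usual canonical path argument.

We have shown that one inequality determines, up to constant factors, which bounds on LRU replacement misses can be met at all cache sizes on a structured grid. Bounded-degree planar grids and starry grids meet every bound that a cubic grid of the same dimension and size meets, if refreshes are allowed. We have not determined whether the refreshes can be dispensed with. We have also not treated long cache lines, or hierarchies of set-associative caches whose interference lattices are known to the program.

## Appendix: The Isoperimetric Inequality for a Box

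**Proposition A.** *Let $Q$ be a box of grid points with sides $r_1\le\dots\le r_d$, and let $X\subset Q$ satisfy $|Q|/4\le|X|\le3|Q|/4$. Then at least $\frac{3}{8d}\,|Q|/r_d$ vertices of $X$ have a neighbor in $Q\setminus X$.*

*Proof.* Join each $x\in X$ to each $y\in Q\setminus X$ by the path that corrects the coordinates in the order $1,\dots,d$. There are at least $3|Q|^2/16$ such paths, and each uses a directed edge leaving $X$.

Consider the paths through a given directed edge in direction $\nu$. The edge determines the coordinates of $y$ before $\nu$ and those of $x$ after $\nu$. It leaves at most $r_\nu^2/4$ choices for the pair $(x_\nu,y_\nu)$. So it lies on at most $(|Q|/r_\nu)\,r_\nu^2/4\le|Q|r_d/4$ paths.

Hence at least $3|Q|/(4r_d)$ edges leave $X$, and at most $2d$ of them start at any one vertex. $\square$
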